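# Exceptional Sets in the Bahadur Representation for the Local Linear *M*-Estimator Under Polynomial α-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng & De Gooijer (2005) stated a strong Bahadur representation for the local linear *M*-estimator at a point of $\mathbb R^d$, with no condition on the joint densities of the covariates. We determine on which sets of points such a representation can fail. Besides regularity of the marginal law, we assume a convex loss with Lipschitz gradient, a nonnegative Lipschitz kernel, a polynomial bandwidth $h_n$, conditional score moments of order $r>2$, and $\sum k^{\theta-1}\alpha(k)<\infty$ with $\theta>r/(r-2)$. Apart from a squared bias, the remainder is almost surely $O(\log n/(nh_n^d))$ at each point outside a Hausdorff null set for the gauge $u^d\{\log(1/u)/\log\log(1/u)\}^\theta$. Conversely, for every such null set and for the Huber or squared loss, we construct a process for which this order fails throughout the set. For the order $\log\log n/(nh_n^d)$, the corresponding sets are the Lebesgue null sets. Both statements are cases of a characterization for general monotone rates under a growth restriction. If $1<\theta<r/(r-2)$, the representation can fail everywhere.

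*AMS subject classification:* 62G20, 62G08, 28A78.

*Key words and phrases:* Bahadur remainder; Hausdorff measure; Lower bound; Strongly-mixing.

## 1 Introduction

Let $(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R^p$ with α-mixing coefficients $\alpha(k)$, and let $m(x)=\arg\min_a \mathbb E(\rho(a,Y)\mid X=x)$. Given a kernel $K$ and a bandwidth $h_n$, put $z_i=(X_i-x)/h_n$, $Z_i=(1,z_i^T)^T$, $K_i=K(z_i)$ and $w_{n,i}=K_i/\sum_{k\le n}K_k$. The local linear *M*-estimator is
$$(\hat m_n(x),\hat m_n'(x))=\arg\min_{(a,b)}\sum_{i=1}^nK_i\,\rho(a+b(X_i-x),Y_i).$$
Write $\psi=\partial\rho/\partial a$, $G(a,u)=\mathbb E(\psi(a,Y)\mid X=u)$, $G_1=\partial G/\partial a^T$ and $m_x(u)=m(x)+m'(x)(u-x)$. The Bahadur remainder is
$$R_n(x)=\hat t_n+H_n^{-1}\sum_{i=1}^nw_{n,i}\,Z_i\otimes\psi(m_x(X_i),Y_i),$$
where
$$\hat t_n=\mathrm{vec}\big(\hat m_n(x)-m(x),\,h_n(\hat m_n'(x)-m'(x))\big),\qquad H_n=\frac{\mathbb E\{K_1Z_1Z_1^T\otimes G_1(m_x(X_1),X_1)\}}{\mathbb EK_1}.$$

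Such remainders were studied by Hong (2003) for independent data and by Honda (2000) for conditional quantiles of α-mixing data. Let $N_n=nh_n^d$. For Lipschitz $\psi$ and sufficiently fast polynomial mixing, Theorem 2.1 of Cheng & De Gooijer (2005) asserts that
$$R_n(x)=O(\log n/N_n)\quad\text{a.s.}\tag{1.1}$$
(Their matrix $H$ carries an extra density factor, which equals one in our examples.) Kong, Linton & Xia (2010) obtained this order uniformly in $x$ for scalar responses. They assume that $(X_0,X_k)$ has a bounded density, and their mixing exponent depends on the dimension and the bandwidth.

The theorem of Cheng and De Gooijer is unusual in that its hypotheses contain no bound on joint densities. Such a bound, their Condition A10, does appear in one of their lemmas, so the omission may be unintended. It leads to a natural question: how much of (1.1) follows from the mixing rate and the marginal law alone? For the *integrated* risk of density estimators, joint densities are known to be unnecessary; see Viennet (1997) and Rio (2017, Chapter 1). Those results do not give almost sure rates at individual points.

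We answer the question by characterizing the sets on which a prescribed order can fail. Without A10, (1.1) can fail on a set of Hausdorff dimension $d$, however large the mixing exponent is. On the other hand, under the conditions of Section 2 and apart from a squared bias, $\log n$ can be replaced by $\log\log n$ at almost every $x$. The mixing exponent needed for this does not depend on $d$, $p$ or the bandwidth exponent. For logarithmic orders, the weak and the strong representations have different exceptional sets. To our knowledge this characterization is new, even for the squared loss.

Section 2 states the main result and proves the upper bounds. Section 3 constructs the matching examples. The appendix contains two inequalities for localized sums.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $D=(0,1)^d$. Dyadic cubes are half-open subcubes of $[0,1)^d$. Such a cube $Q$ has volume $|Q|$ and side $2^{-j(Q)}$, and $3Q$ is the concentric closed cube with three times that side. We write $Q_j(x)$ for the dyadic cube of side $2^{-j}$ containing $x$.

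## 2 Main Result and Its Proof

We use the following conditions.

**B1.** *$X$ has a bounded density, which is continuous and positive on $D$.*

**B2.** *$K$ is a symmetric Lipschitz probability density on $\mathbb R^d$, supported in $[-1,1]^d$, with $K(0)>0$.*

**B3.** *$N_n\sim n^{2\gamma}$ for some $0<\gamma<1/2$.*

**B4.** *$\rho(\cdot,y)$ is convex and $\psi(\cdot,y)$ is Lipschitz, uniformly in $y$. For each $x\in D$, $m$ is differentiable at $x$, $G(m(x),x)=0$ and $G_1(m(x),x)>0$. Near $(m(x),x)$, $G_1$ is continuous and has a bounded derivative in $a$.*

**B5.** *For some $r>2$, $\mathbb E(\|\psi(m(X),Y)\|^r\mid X=u)$ is bounded on $D$. Also, $\sum_k k^{\theta-1}\alpha(k)<\infty$.*

**B6.** *$\theta>r/(r-2)$.*

To describe a rate, let $j_n=\lfloor\log_2(1/h_n)\rfloor$ and let $W=(W_j)_{j\ge0}$ be nondecreasing, with
$$1\le W_j=O(2^{\kappa j})\quad\text{for some }\kappa<\frac{2\gamma d}{1-2\gamma}.\tag{2.1}$$
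The growth restriction says that $W_{j_n}/N_n$ tends to zero at a polynomial rate. Define the nondecreasing sequence
$$W_j^*=\inf_{i\ge0}\frac{W_{j+i}}{\log(i+e)}.$$
Thus $W_0^*>0$ means that $W_{j_n}\ge c\log\log n$ for large $n$.

For a positive nondecreasing sequence $V$, call $E\subset D$ **$V$-null** if, for every $\varepsilon>0$, it has a cover by dyadic cubes with
$$\sum_Q|Q|\,V_{j(Q)}^{\theta}<\varepsilon .$$

**Theorem 2.1.** *Let $W$ satisfy (2.1).*

*(i) Under B1–B6, for each $x\in D$ outside a $W$-null set,*
$$R_n(x)=O\big(b_n^2+W_{j_n}/N_n\big)\tag{2.2}$$
*in probability, where $b_n=\sup_{\|u-x\|_\infty\le2h_n}\|m(u)-m_x(u)\|$.*

*(ii) If also $W_0^*>0$, then (2.2) holds almost surely for each $x\in D$ outside a $W^*$-null set.*

*(iii) Conversely, let $K$, $h_n$, $r>2$ and $\theta$ satisfy B2, B3 and B6, and let $\rho$ be the squared loss or a Huber loss.*

- *If $E$ is $W$-null, there is a process satisfying B1–B6 for which $N_n\|R_n(x)\|/W_{j_n}$ is unbounded in probability at every $x\in E$.*
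- *If $W_0^*>0$ and $E$ is $W^*$-null, there is a process satisfying B1–B6 for which $\limsup_n N_n\|R_n(x)\|/W_{j_n}=\infty$ a.s. at every $x\in E$.*

*In both cases $X$ is uniform on $D$, $Y$ is bounded, $m\equiv0$ (so $b_n=0$), and all finite-dimensional distributions have densities.*

The proof uses a local mixing coefficient. For a Borel set $B\subset\mathbb R^d$ and $l\in\{1,2,4,\dots\}$, let
$$\alpha_B(l)=l^{-2}\sup|\mathrm{cov}(U,U')|,\qquad \mathrm{cov}(U,U')=\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle.$$
The supremum is over random vectors of any common finite dimension such that $U$ is a function of the observations at times $\le0$, $U'$ is a function of those at times $\ge l$, and
$$\|U\|,\ \|U'\|\le\sum_{|i|\le4l}\{1_B(X_i)+\mathbb P(X\in B)\}.$$
Fix $\theta_1\in(r/(r-2),\theta)$. Let $v(Q)$ be the smallest $v\ge1$ such that
$$\alpha_{3Q}(l)\le|Q|(v/l)^{\theta_1}\quad\text{for all }l=1,2,4,\dots,$$
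and put $v_j(x)=v(Q_j(x))$. Up to a constant, this number bounds the factor by which dependence inflates variances near $x$ at scale $2^{-j}$.

**Proof.** Part (iii) is proved in Example 3.1. By Lemma 2.3 below, we may assume in (i) that $v_j(x)=O(W_j)$. In (ii) we may assume in addition that $\sum_j\exp\{-\lambda W_j/v_j(x)\}<\infty$ for some $\lambda$.

Fix a large $j$. All $n$ with $j_n=j$ have the same order as the largest one, $\bar n$. Put
$$e_j=\{W_j/(\bar n2^{-jd})\}^{1/2},\qquad \bar b_j=\sup_{\|u-x\|_\infty\le2^{-j}}\|m(u)-m_x(u)\|\le b_n.$$
Both tend to zero. For $h\in[2^{-j-1},2^{-j}]$, write $z=(X-x)/h$ and $Z=(1,z^T)^T$. Given $\delta>0$, consider the coordinates of
$$K(z),\qquad K(z)Z\otimes\psi(m_x(X),Y),$$
$$\delta^{-1}K(z)Z\otimes\{\psi(m_x(X)+\delta(Z^T\otimes I_p)u,Y)-\psi(m_x(X),Y)\},\qquad\|u\|\le1.$$
These functions, and their Lipschitz constants in $(2^jh,u)$, are bounded by
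$$F=C\{1+\|\psi(m(X),Y)\|\}\,1\{X\in3Q_j(x)\},$$
where $C$ does not depend on $j$ or $\delta$.

By (2.1), Lemma 4.2 applies with $\pi=C2^{-jd}$ and $v=v_j(x)$. Hence, for $\Lambda\ge1$, all centered partial sums of these functions up to time $\bar n$ are bounded by $\Lambda\bar n2^{-jd}e_j$, except on an event of probability at most
$$C\exp\{-c\Lambda^2W_j/v_j(x)\}+Cj^{-2}.\tag{2.3}$$

Let $\mu_n=n\mathbb EK_1\asymp N_n$. The gradient of the objective function is
$$\Psi_n(t)=\sum_{i\le n}K_iZ_i\otimes\psi(m_x(X_i)+(Z_i^T\otimes I_p)t,Y_i).$$
By B4, $H_n$ has a positive definite limit and $\|\mathbb E\Psi_n(0)\|\le C\mu_n\bar b_j$. Also, $\mathbb E\Psi_n(t)-\mathbb E\Psi_n(0)=\mu_n\{H_nt+O(\|t\|^2)\}$ for small $t$. Outside the event in (2.3), for small $\delta$ and all $n$ with $j_n=j$, we therefore have
$$\Big|\mu_n^{-1}\sum_{i\le n}K_i-1\Big|\le C\Lambda e_j,\qquad \mu_n^{-1}\|\Psi_n(0)\|\le C\Lambda(\bar b_j+e_j),\tag{2.4}$$
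$$\sup_{\|t\|\le\delta}\big\|\mu_n^{-1}\{\Psi_n(t)-\Psi_n(0)\}-H_nt\big\|\le C\Lambda\delta(e_j+\delta).\tag{2.5}$$

Take $\delta=C'\Lambda(\bar b_j+e_j)$ with $C'$ large. For large $j$, this gives $t^T\Psi_n(t)>0$ on $\|t\|=\delta$. By convexity, minimizers exist and all satisfy $\|\hat t_n\|<\delta$. Insert $\Psi_n(\hat t_n)=0$ into (2.5), and use (2.4) to replace $\mu_n$ by $\sum K_i$. We obtain
$$\|R_n(x)\|\le C_\Lambda(\bar b_j+e_j)^2.$$
In case (i), (2.3) is arbitrarily small for large $\Lambda$ and $j$. In case (ii), it is summable in $j$ for large $\Lambda$, and the Borel–Cantelli lemma applies. □

**Corollary 2.2.** *Consider the processes satisfying B1–B6, with the squared loss or a Huber loss. The bound (2.2) fails at every point of $E\subset D$ for some such process if and only if $E$ has Hausdorff measure zero for the gauge below.*

| Order of $W_{j_n}$ | In probability | Almost surely |
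|---|---|---|
| $\log\log n$ | $u^d\{\log\log(1/u)\}^\theta$ | $u^d$ |
| $\log n$ | $u^d\{\log(1/u)\}^\theta$ | $u^d\{\log(1/u)/\log\log(1/u)\}^\theta$ |
| $h_n^{-\kappa}$, with $0<\kappa<2\gamma d/(1-2\gamma)$ | $u^{d-\kappa\theta}$ | $u^{d-\kappa\theta}$ |

*If $\kappa\theta\ge d$, the last row means that $E$ is empty.*

**Proof.** For $W_j=\log(j+e)$, $j+1$ and $2^{\kappa j}$, the sequence $W_j^*$ has order $1$, $j/\log j$ and $2^{\kappa j}$, respectively. For these gauges, dyadic covers and arbitrary covers define the same null sets. □

**Remark.** A countable union of sets whose dimensions increase strictly to $d$ has dimension $d$ and is null for the gauges in the second row. Fix $\gamma$, and take $\theta$ and $r$ large. The process in (iii) then satisfies Conditions A1–A9 and A11 of Cheng & De Gooijer (2005), and their additional term $\varepsilon_n$ is $o(N_n^{-1/2})$. Their Theorem 2.1, as stated, therefore fails on a set of full dimension. This is not a counterexample to the theorem with A10 added.

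It remains to control $v_j(x)$. We need the covariance inequality of Dehling & Philipp (1982).

**Lemma A.** *There is an absolute constant $C$ such that bounded random elements $U,U'$ of a separable Hilbert space satisfy*
$$|\mathrm{cov}(U,U')|\le C\,\alpha(\sigma(U),\sigma(U'))\,\operatorname{ess\,sup}\|U\|\,\operatorname{ess\,sup}\|U'\|.$$

The next proof follows the pattern of the Hardy–Littlewood maximal theorem. The idea of summing covariances over disjoint sets comes from Rio (2017, Chapters 1 and 7).

**Lemma 2.3.** *Assume B1, B5 and B6. Outside a $W$-null set, $v_j(x)=O(W_j)$. If $W_0^*>0$, then outside a $W^*$-null set the same bound holds and $\sum_j\exp\{-\lambda W_j/v_j(x)\}<\infty$ for some $\lambda=\lambda(x)$.*

**Proof.** The Cauchy–Schwarz inequality gives $\alpha_B(l)\le C\,\mathbb P(X\in B)$. Moreover, for finitely many disjoint sets $B_a$,
$$\sum_a\alpha_{B_a}(l)\le C\alpha(l).\tag{2.6}$$
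To see this, take admissible pairs $(U_a,U_a')$, with signs chosen to make their covariances nonnegative. The concatenated vectors $(U_a)_a$ and $(U_a')_a$ have norm at most $2(8l+1)$, and Lemma A gives (2.6). By B5, $\sum_{l=1,2,4,\dots}l^\theta\alpha(l)<\infty$. In particular, every $v(Q)$ is finite.

For $s=0,1,\dots$, let $\mathcal Q_s$ consist of the maximal dyadic cubes with $v(Q)>2^s$. For each such cube there is an $l$ with $|Q|<(l/2^s)^{\theta_1}\alpha_{3Q}(l)$. Since $\alpha_{3Q}(l)\le C|Q|$, this $l$ is at least $c2^s$.

By Vitali's covering lemma, any finite subfamily of $\mathcal Q_s$ contains cubes with disjoint triples that carry at least $9^{-d}$ of its volume. Hence (2.6) gives
$$\sum_{Q\in\mathcal Q_s}|Q|\le C\sum_{l\ge c2^s}(l/2^s)^{\theta_1}\alpha(l),$$
where $l$ runs over powers of two. Since $\theta_1<\theta$,
$$\sum_s2^{s\theta}\sum_{Q\in\mathcal Q_s}|Q|\le C\sum_ll^\theta\alpha(l)<\infty.\tag{2.7}$$

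Let $V=W$ or $V=W^*$, and put $c_Q=\sum_{s:\,Q\in\mathcal Q_s}(2^s/V_{j(Q)})^\theta$. We claim that $E=\{x\in D:\sum_{Q\ni x}c_Q=\infty\}$ is $V$-null. For each $t>0$, it is covered by the cubes $Q$ such that
$$\sum_{Q'\supsetneq Q}c_{Q'}\le t<\sum_{Q'\supseteq Q}c_{Q'}.$$
The cost $\sum|Q|V_{j(Q)}^\theta$ of this cover, integrated over $t\in(0,\infty)$, equals the left side of (2.7). It therefore takes arbitrarily small values, which proves the claim.

Fix $x\notin E$. Let $k_s$ be the first $j$ with $v_j(x)>2^s$, and consider only those $s$ for which it exists. Then
$$\sum_s(2^s/V_{k_s})^\theta<\infty.\tag{2.8}$$
If $2^s<v_j(x)\le2^{s+1}$, then $k_s\le j$, so $v_j(x)\le C_xV_{k_s}\le C_xW_j$.

Finally, let $V=W^*$ and $y_s=\lambda W^*_{k_s}/2^{s+1}$. The definition of $W^*$ gives
$$\sum_je^{-\lambda W_j/v_j(x)}\le\sum_{i\ge0}(i+e)^{-\lambda W_0^*}+\sum_s\sum_{i\ge0}(i+e)^{-y_s}.$$
For large $\lambda$, we have $\lambda W_0^*\ge2$ and all $y_s\ge2$. The inner sum is then at most $Ce^{-y_s}\le Cy_s^{-\theta}$, and (2.8) completes the proof. □

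## 3 The Examples

Our processes occasionally stay in a small region for a long time. Long holding times are a classical source of counterexamples for mixing sums; see Doukhan, Massart & Rio (1994). Here they are arranged along covers of a prescribed set.

Take a countable set of labels $\ell$, containing $0$. Each label has a length $L_\ell\in\mathbb N$, an amplitude $a_\ell>0$ and a function $g_\ell\ge0$ on $[0,1)^d$. We require $L_0=1$, $\pi_\ell=\int g_\ell>0$ and $\sum_\ell g_\ell=1$. Each $\ell\ne0$ also has a dyadic mesh, on whose cubes $g_\ell$ is constant. Put $\bar L=(\sum\pi_\ell/L_\ell)^{-1}$.

A *run* is generated as follows.

1. Choose the label $\ell$ with probability $\bar L\pi_\ell/L_\ell$.
2. Draw a first covariate from the density $g_\ell/\pi_\ell$. Draw $L_\ell-1$ further covariates independently and uniformly from the mesh cube containing it.
3. Attach the responses $Y_i=a_\ell(\epsilon+\epsilon_i')$. Here $\epsilon$ is common to the run, and $\epsilon$ and the $\epsilon_i'$ are uniform on $[-1,1]^p$, independent of each other and of the covariates.

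Concatenate independent runs and take the stationary version. The mean run length is $\bar L$, and the run covering time $0$ has label $\ell$ with probability $\pi_\ell$. Thus $X$ is uniform, $Y$ is conditionally symmetric, and all finite-dimensional distributions have densities.

**Lemma 3.1.** *If $\theta>1$ and $\sum\pi_\ell L_\ell^\theta<\infty$, then $\sum k^{\theta-1}\alpha(k)<\infty$.*

**Proof.** We use the following coupling theorem (Lindvall, 1992, Section II.4). Suppose two independent integer renewal processes have the same aperiodic lifetime law, and the lifetimes and delays have finite moments of order $\theta$. Then so does their first common renewal time.

Apply this to the positive starting times of the runs in our process and in an independent copy. Let $T$ be the first common one. Following the copy before $T$ and the original from $T$ onwards gives a process with the same law, independent of the original observations at times $\le0$. Hence $\alpha(k)\le\mathbb P(T>k)$. □

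Choose $c_0\in(0,1)$ such that $K>0$ on $[-c_0,c_0]^d$. For large $j$, let $n(j)$ be the largest $n$ with $c_0h_n\ge2^{-j}$. Then
$$c_0h_{n(j)}\sim2^{-j},\qquad j_{n(j)}\le j,\qquad n(j)\asymp2^{jd/(1-2\gamma)}.$$

Fix $x\in D$, and number the runs that start after time $0$. Suppose that $g_\ell$ is constant on $Q_j(x)$. The *$(j,\ell)$-family* consists of the runs with number in $(n(j)/(4\bar L),\,n(j)/(2\bar L)]$, label $\ell$ and first covariate in $Q_j(x)$. Its size $\nu$ is binomial, with
$$\mathbb E\nu\asymp N_{n(j)}\,g_\ell(x)/L_\ell.\tag{3.1}$$
By the strong law, almost surely for all large $j$ these runs lie in the time interval $(n(j)/8,n(j)]$.

Let $\hat\Gamma=\sum w_{n,i}Z_iZ_i^T$ and $\Gamma=\int ZZ^TK(z)\,dz$. When $\hat\Gamma$ is invertible and $n$ is large, the remainder for the squared loss is
$$R_n^0=(\Delta\otimes I_p)\sum_{i\le n}w_{n,i}Z_i\otimes Y_i,\qquad\Delta=\hat\Gamma^{-1}-\Gamma^{-1}.$$
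Set $R_n^0=0$ when $\hat\Gamma$ is singular or undefined. The next lemma makes both factors large, whatever the other runs do.

**Lemma 3.2.** *Let $n=n(j)$ with $j$ large. Take a $(j,\ell)$-family and a $(j,\ell')$-family, possibly the same, of sizes $\nu,\nu'\ge1$. Suppose each of the two labels has length one or mesh at most $c_22^{-j}$, where $c_2$ is a small constant. Condition on the positions of these runs, assumed to lie in $[1,n]$, and on all other runs. Then, for $y\ge1$, the event*
$$\Big(\sum_{i\le n}K_i\Big)^2\|R_n^0\|\ge y^2a_\ell L_\ell L_{\ell'}\sqrt{\nu\nu'}\tag{3.2}$$
*has conditional probability at least $e^{-C_0y^2}-C\min(\nu,\nu')^{-1/2}$. The constants depend only on $K$ and $d$.*

**Proof.** For a run $b$, let $\xi_b$ be the average of $K_iZ_i$ over the run. Within a family these vectors are conditionally i.i.d. and bounded. Each is within $Cc_2$ of $K(u)(1,u^T)^T$, where $u$ is uniform on $(Q_j(x)-x)/h_n$.

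This cube contains the origin and has side in $[c_0/2,c_0]$. On it, $K$ is positive and $K(u)u_1$ is nonconstant. By compactness over such cubes, for small $c_2$ we have $\mathbb E\xi_b\xi_b^T\ge cI$, and the second coordinate of $\xi_b$ has variance at least $c$.

The $(1,2)$ entry of $\Gamma$ is zero. Also, $\Gamma-\hat\Gamma=\hat\Gamma\Delta\Gamma$ and $\|\Gamma\|,\|\hat\Gamma\|\le1+d$. Consequently, when $\hat\Gamma$ is invertible,
$$\|\Delta\|\sum K_i\ge c\Big|\sum K_iz_{i,1}\Big|.$$
Apply the Berry–Esseen theorem to the contribution of the $(j,\ell')$-family to the last sum. We ask for a deviation with the same sign as the conditional mean of the whole sum. Apply Chebyshev's inequality to $\sum\xi_b\xi_b^T$ over the $(j,\ell)$-family. With probability at least $e^{-Cy^2}-C\min(\nu,\nu')^{-1/2}$, we obtain
$$\sum_b\xi_b\xi_b^T\ge c\nu I\qquad\text{and}\qquad\|\Delta\|\sum K_i\ge yL_{\ell'}\sqrt{\nu'}.$$
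The first inequality ensures that $\hat\Gamma$ is invertible.

On this event, condition further on all covariates, and choose a unit vector $\omega$ with $\|\Delta\omega\|=\|\Delta\|$. Consider the part of $(\sum K_i)R_n^0$ that belongs to the first response coordinate. Its projection on $\omega$ equals
$$a_\ell L_\ell\sum_b(\Delta\omega)^T\xi_b\,\epsilon_{b,1}$$
plus an independent term, where the sum is over the $(j,\ell)$-family. The displayed summands are independent, centered and bounded by $Ca_\ell L_\ell\|\Delta\|$. Their total variance is at least $c\,a_\ell^2L_\ell^2\nu\|\Delta\|^2$.

A second application of Berry–Esseen shows that the projection has modulus at least $ya_\ell L_\ell\sqrt\nu\,\|\Delta\|$ with probability at least $e^{-Cy^2}-C\nu^{-1/2}$. Multiplying the two probability bounds proves the lemma. □

The lemma also serves for a Huber loss with threshold $k_H$, provided all amplitudes equal a sufficiently small constant $a$. In that case $\|Y_i\|\le k_H/2$, so B4 holds with $m\equiv0$. The linear term is that of the squared loss and has norm at most $Ca$.

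If $\|\hat t_n\|\le k_H/(2\sqrt{1+d})$, all residuals with positive weight lie in the quadratic region, and $\hat t_n$ solves the least squares equations. Otherwise $\|R_n(x)\|\ge c$, because the linear term is small. For both losses, therefore,
$$\|R_n(x)\|\ge\min(\|R_n^0\|,c).\tag{3.3}$$

**Example 3.1 (proof of Theorem 2.1(iii)).** For the statement in probability, let $V=W$ and $i_j=0$. For the almost sure statement, let $V=W^*$ and let $i_j$ attain the infimum defining $W_j^*$ within a factor of two. In both cases,
$$W_{j+i_j}\le2V_j\log(i_j+e).\tag{3.4}$$

*The process.* For each level $s\ge2$, cover $E$ by disjoint dyadic cubes with
$$j(Q)\ge s^2,\qquad\sum_Q|Q|V_{j(Q)}^\theta\le4^{-s\theta}.$$
This is possible because a cover of sufficiently small cost has only small cubes. For each cube of this cover, with $j=j(Q)$, introduce a label $\ell=(s,Q)$ with
$$g_\ell=2^{-s}1_Q,\qquad L_\ell=\lceil4^sV_j\rceil,\qquad\text{mesh }2^{-(j+i_j+s)}.$$
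Let $g_0=1-\sum_{\ell\ne0}g_\ell\ge1/2$, and give all labels the same small amplitude $a$. Then $\sum\pi_\ell L_\ell^\theta\le1+C\sum_s2^{-s}$. By Lemma 3.1, B1–B6 hold.

*The trials.* Fix $x\in E$, and choose $k_0$ such that $n(k+k_0)\ge8n(k)$ for large $k$. At level $s$, let $Q$ be the cube containing $x$, and put $j=j(Q)$. The *trials* of this level are the integers
$$k=j+i_j,\quad j+i_j-k_0,\quad j+i_j-2k_0,\ \dots$$
that are at least $j+i_j/2$. There are at least $c(i_j+1)$ of them. Keep a subsequence of large levels such that the trials of each level exceed those of the preceding level by at least $k_0$.

To trial $k$ attach the $(k,(s,Q))$-family, of size $\nu_k$. Different trials use disjoint ranges of run numbers. By (3.1), (2.1) and $s\le\sqrt k$, for large $s$,
$$\mathbb E\nu_k\ge c\,8^{-s}N_{n(k)}/W_k\ge2^{ck}.\tag{3.5}$$

Let $\mathcal G_k$ be generated by all labels and run positions, the membership of all these families, the runs in no family, and the families of the trials before $k$. Call trial $k$ *regular* if:

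- (a) its family lies in $[1,n(k)]$, and all later families lie after $n(k)$;
- (b) $\nu_k\ge\mathbb E\nu_k/2$;
- (c) at most $s^2N_{n(k)}$ indices $i\le n(k)$ satisfy $\|X_i-x\|_\infty\le h_{n(k)}$.

Regularity is $\mathcal G_k$-measurable, because every covariate of the current family lies in the window in (c).

Almost surely, (a) and (b) hold for all large $k$, by the strong law, (3.5) and Chebyshev's inequality. By Markov's inequality, (c) fails with probability at most $2^d/s^2$. Hence the probability that it fails for more than half of the trials of level $s$ is at most $2^{d+1}/s^2$. It follows that, almost surely, at least half of the trials of every sufficiently large level are regular.

*The lower bound.* Call a trial *successful* if it is regular and (3.2) holds with $\ell'=\ell$ and
$$y^2=\max\{1,\log(i_j+e)/(2C_0)\}.$$
Since $k\ge i_j/2$, (3.5) makes the Berry–Esseen error in Lemma 3.2 negligible. So, given $\mathcal G_k$, a regular trial of a large level succeeds with probability at least $c(i_j+e)^{-1/2}$.

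The sum of these conditional probabilities diverges almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many trials succeed. At a successful trial, with $n=n(k)$, (3.1) and (3.4) give
$$N_n\|R_n^0\|\ge\frac{c\,y^2L_\ell^2\nu_k}{s^4N_n}\ge c\,\frac{2^s}{s^4}V_j\log(i_j+e)\ge c\,\frac{2^s}{s^4}W_{j_n},$$
because $j_n\le k\le j+i_j$. Together with (3.3) and $N_n/W_{j_n}\to\infty$, this proves the almost sure statement.

When $i_j=0$, each level has one trial, and its probability of success stays bounded away from zero. This proves the statement in probability. □

The second example shows that the exponent in B6 cannot be lowered.

**Example 3.2.** *Let $r>2$ and $1<\theta<r/(r-2)$, and let $K$ and $h_n$ satisfy B2 and B3. For the squared loss, there are a process satisfying B1–B5 with $m\equiv0$ and a constant $c>0$ such that $n^{-c}N_n\|R_n(x)\|$ is unbounded in probability at every $x\in D$.*

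**Proof.** Choose $\theta'\in(\theta,r/(r-2))$, and then $\beta$ with $(\theta'-1)/2<\beta<\theta'/r$. For $\ell=1,2,\dots$, take
$$g_\ell\equiv c'2^{-\ell\theta'},\qquad L_\ell=2^\ell,\qquad a_\ell=2^{\ell\beta},\qquad\text{mesh }2^{-\ell^2}.$$
Choose $c'$ so that $g_0\equiv1/2$, and let $a_0=1$. Both $\sum\pi_\ell L_\ell^\theta$ and $\sum\pi_\ell a_\ell^r$ are finite, so B1–B5 hold.

Given $\ell$, choose $j=O(\ell)$ such that $n=n(j)$ satisfies $N_n\asymp2^{\ell(\theta'+2)}$. With probability tending to one, the $(j,\ell)$-family has size of order $2^\ell$, the $(j,0)$-family has size of order $N_n$, both lie in $[1,n]$, and $\sum K_i\le\ell N_n$. Lemma 3.2, with $\ell'=0$ and $y=1$, then gives
$$N_n\|R_n(x)\|\ge c\,\ell^{-2}\,2^{\ell\{\beta-(\theta'-1)/2\}}$$
with probability bounded away from zero. Since $\ell\asymp\log n$, the assertion follows. □

The boundary case $\theta=r/(r-2)$ is not settled here.

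## Appendix

For a real function $\varphi$, write $S_k(\varphi)=\sum_{i=1}^k\{\varphi(X_i,Y_i)-\mathbb E\varphi(X,Y)\}$. Throughout the appendix, $B$ is a Borel set, $F\ge0$ vanishes outside $B\times\mathbb R^p$, and $\pi>0$ and $v\ge1$ satisfy
$$\mathbb P(X\in B)\le\pi,\qquad\mathbb EF^r\le\pi,\qquad\alpha_B(l)\le\pi(v/l)^{\theta_1}\quad(l=1,2,4,\dots).$$
Since $\theta_1>r/(r-2)$, we can fix $\tau\in(2,3]$ with
$$r\{1-(\tau-1)/\theta_1\}>\tau.\tag{A.1}$$
In particular, $\tau-1<\theta_1$.

The empirical process bounds of Andrews & Pollard (1994) tie the mixing rate to the size of the class. Those of Dedecker, Kroll, Merlevède & Wendler (2026) assume geometric mixing. We use instead a recursion over block lengths, modelled on that of Ibragimov (1975) for ρ-mixing sequences. For the connection between the two mixing conditions, see Bradley (1990).

**Lemma 4.1.** *Let $|\varphi_1|,\dots,|\varphi_M|\le F$, $q\ge4$ and $0<\varepsilon<\tau/2-1$. Then*
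$$\mathbb E\max_{k\le n}\max_{a\le M}|S_k(\varphi_a)|^\tau\le CM^{\tau/q}g(n),\qquad g(n)=(n\pi v)^{\tau/2}+n^{1+\varepsilon}\pi v^{\tau-1},$$
*where $C$ depends only on $r,\theta_1,\tau,q,\varepsilon$.*

**Proof.** In Steps 1–3, suppose that $|\varphi_a|\le1_A$, where $A\subset B\times\mathbb R^p$ has probability $P_A\le\pi$. These steps use only this assumption and the bound on $\alpha_B$. For an integer interval $I$, put $T_I=\sum_{i\in I}\{1_A(X_i,Y_i)+P_A\}$.

*Step 1: variances.* Fix an integer $J\ge3$. Let $I,I'$ have length $l$, with $l\le\min I'-\max I\le Jl$. Let $U,U'$ be functions of the observations in $I,I'$, with $\|U\|\le T_I$ and $\|U'\|\le T_{I'}$. Then
$$|\mathrm{cov}(U,U')|\le C_J\,\pi l^2\min\{1,(v/l)^{\theta_1}\}.\tag{A.2}$$
The first bound follows from $\mathbb ET_I^2\le4\pi l^2$. For the second, use $\alpha_B$ at the largest power of two not exceeding $\min I'-\max I$.

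The pairs $(i,i')$ with $i'\ge i+2$ are partitioned by products $I\times I'$ of nonadjacent dyadic intervals of equal length whose parents are adjacent. At most $Cn/l$ products with side $l$ meet $[1,n]^2$. Applying (A.2) with $J=3$ gives
$$\mathbb ES_n(\varphi_a)^2\le3n\pi+Cn\pi\sum_{l=1,2,4,\dots}l\min\{1,(v/l)^{\theta_1}\}\le Cn\pi v.\tag{A.3}$$

*Step 2: a deterministic inequality.* Let $|\cdot|_q$ be the $\ell_q$ norm on $\mathbb R^M$. For $u\ne0$, define $\tilde u_a=|u|_q^{(\tau-q)/2}|u_a|^{q/2}$, and let $\tilde0=0$. Then $\|\tilde u\|^2=|u|_q^\tau$. We claim that any collection of at most $J$ vectors $u^b$ satisfies
$$\Big|\sum_bu^b\Big|_q^\tau\le9\sum_b|u^b|_q^\tau+C_J\sum_{b<b'}\langle\tilde u^b,\tilde u^{b'}\rangle.\tag{A.4}$$

For real numbers $y_b$, distinguish whether or not the second largest modulus exceeds $1/J$ times the largest. This gives
$$\Big|\sum y_b\Big|^q\le2^q\sum|y_b|^q+J^{3q/2}\sum_{b<b'}|y_by_{b'}|^{q/2}.$$
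Sum over the coordinates and raise to the power $\tau/q\le1$. The diagonal terms contribute at most $8\sum|u^b|_q^\tau$. A cross term contributes
$$J^{3\tau/2}(|u^b|_q|u^{b'}|_q)^{\tau/2}\chi^{\tau/q},$$
where $\chi\in[0,1]$ is the cosine of the angle between $\tilde u^b$ and $\tilde u^{b'}$. Now use $\chi^{\tau/q}\le\eta+\eta^{-q/\tau}\chi$ with $\eta=J^{-1-3\tau/2}$. This proves (A.4).

*Step 3: the recursion.* Let $S=(S_l(\varphi_a))_{a\le M}$ and $\mu(l)=\mathbb E|S|_q^\tau$. Split $[1,Jl]$ into $J$ blocks of length $l$, and apply (A.4) separately to the odd and the even blocks.

Since $\|\tilde S\|\le M^{\tau/(2q)}(2l)^{\tau/2-1}T_{[1,l]}$, the covariances of the transformed block sums are controlled by (A.2). Using $\tau-1<\theta_1$, we get
$$\mu(Jl)\le36J\mu(l)+C_J\|\mathbb E\tilde S\|^2+C_JM^{\tau/q}l\pi v^{\tau-1}.$$
By Cauchy–Schwarz, Hölder's inequality and (A.3),
$$\|\mathbb E\tilde S\|^2\le\max_a\mathbb ES_l(\varphi_a)^2\cdot\mathbb E\Big(|S|_q^{\tau-q}\sum_a|S_l(\varphi_a)|^{q-2}\Big)\le Cl\pi v\,M^{2/q}\mu(l)^{1-2/\tau}.$$
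Young's inequality now yields
$$\mu(Jl)\le37J\mu(l)+C_JM^{\tau/q}g(l).$$
Choose $J$ with $J^\varepsilon\ge74$. We have $g(Jl)\ge J^{1+\varepsilon}g(l)$ and $\mu(1)\le8M^{\tau/q}\pi$. By induction, $\mu(l)\le CM^{\tau/q}g(l)$ for all powers $l$ of $J$.

Each interval $[1,k]$ with $k\le n$ is a disjoint union of fewer than $J$ aligned blocks of each length $l=J^s\le n$. So the $L^\tau$ norm of the maximum in the lemma is at most $J\sum_l\{(n/l)\mu(l)\}^{1/\tau}$. Since $(n/l)g(l)\le(l/n)^\varepsilon g(n)$, the required bound follows.

*Step 4: general envelopes.* Split $B\times\mathbb R^p$ into $A_0=\{X\in B,\ F<2\}$ and $A_s=\{2^s\le F<2^{s+1}\}$, $s\ge1$. Apply Steps 1–3 to $2^{-s-1}\varphi_a1_{A_s}$, with $\pi_s=2^{-sr}\pi$ and $v_s=2^{sr/\theta_1}v$. This is allowed because $\pi_sv_s^{\theta_1}=\pi v^{\theta_1}$.

The two terms in the $L^\tau$ bound for the $s$th piece acquire the factors
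$$2^{1+s-sr(1-1/\theta_1)/2}\qquad\text{and}\qquad2^{1+s-sr\{1-(\tau-1)/\theta_1\}/\tau}.$$
Both are summable by (A.1). □

**Lemma 4.2.** *Suppose that $n\pi/v\ge n^{c_1}$ for some $c_1\in(0,1)$, and put $\sigma=(n\pi v)^{1/2}$. Let $u$ range over a subset of $[-1,1]^{d'}$, and suppose that $|\varphi_u|\le F$ and $|\varphi_u-\varphi_{u'}|\le\|u-u'\|F$. Then, for all $\lambda>0$ and $n\ge2$,*
$$\mathbb P\Big(\max_{k\le n}\sup_u|S_k(\varphi_u)|>\lambda\sigma\Big)\le Ce^{-c\lambda^2}+C(\log n)^{-2}.$$
*The constants depend only on $r,\theta_1,\tau,c_1,d'$.*

**Proof.** We may assume that $n$ and $\lambda$ are large. Take $\varepsilon<c_1(\tau/2-1)$. The ratio of the second term of $g(l)$ to the first is $l^\varepsilon(l\pi/v)^{1-\tau/2}$. Hence, for each fixed $\beta'$,
$$g(l)\le C\sigma^\tau(l/n)^{\tau/2}\qquad\text{if }n/(\log n)^{\beta'}\le l\le n.\tag{A.5}$$

We first show that, for a single function $|\varphi|\le F$ and any fixed $\beta>0$,
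$$\mathbb P\Big(\max_{k\le n}|S_k(\varphi)|>\lambda\sigma\Big)\le Ce^{-c\lambda^2}+C(\log n)^{-\beta}.\tag{A.6}$$
By monotonicity it is enough to treat $\lambda\le\log n$. Cover $[1,n]$ by consecutive blocks of length $l=\lceil n/(\log n)^{\beta'}\rceil$. Let $\zeta_a$ be the centered sum over block $a$, and let $\zeta_a^+$ be the largest modulus of its partial sums. Put $b=\sigma/\log n$. For large $\beta'$, Lemma 4.1 and (A.5) give
$$\sum_a\mathbb E(\zeta_a^+/b)^\tau\le C(\log n)^{-\beta},\qquad\sum_a\mathbb E\zeta_a^2\le C\sigma^2.$$
Thus all $\zeta_a^+\le b$ outside an event of probability $C(\log n)^{-\beta}$. Also, the variables $\bar\zeta_a=\zeta_a1\{|\zeta_a|\le b\}$ satisfy $\sum|\mathbb E\bar\zeta_a|\le\sigma$.

We now use Theorem 4 of Rio (1995). Given a σ-field $\mathcal A$, a real variable $\zeta$ with $|\zeta|\le b$ and an independent uniform variable, it constructs from them a copy $\zeta^*$ of $\zeta$, independent of $\mathcal A$, with
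$$\mathbb E|\zeta-\zeta^*|\le Cb\,\alpha(\mathcal A,\sigma(\zeta)).$$
Apply it successively to the odd-numbered $\bar\zeta_a$, and separately to the even-numbered ones. The total coupling error exceeds $\sigma$ with probability at most $C(n/l)\alpha(l)=O((\log n)^{-\beta})$. Bernstein's maximal inequality for the two independent sequences then gives (A.6).

For the supremum, take $2^{-s}$-nets of the parameter set with at most $C2^{sd'}$ points, and let $u_s$ be a nearest net point to $u$. Write
$$\varphi_u=\varphi_{u_0}+\sum_{s\ge1}(\varphi_{u_s}-\varphi_{u_{s-1}}).$$
At level $s\ge0$ there are at most $C4^{sd'}$ different terms, each bounded by $3\cdot2^{-s}F$.

Let $s_0=\lceil2\log_2\log n\rceil$. For $s\le s_0$, apply (A.6) to each normalized term, with $\lambda(s+1)$ in place of $\lambda$ and $\beta=4d'+2$. These levels contribute at most $C\lambda\sigma$, outside an event of probability $Ce^{-c\lambda^2}+C(\log n)^{-2}$.

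For $s>s_0$, use Lemma 4.1 with $q=4d'$, together with (A.5). The total contribution of these levels has $L^\tau$ norm at most
$$C\sigma\sum_{s>s_0}2^{-s/2}\le C\sigma/\log n.$$
Markov's inequality completes the proof. □
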